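# Necessity of Nearly Linear Codes in a Relay Network with Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relay networks in which the outgoing channels of a node are orthogonal and its incoming signals interfere. Nam, Chung, and Lee showed that linear codes achieve the min-cut of such networks over finite fields with symmetric noise. We show that this structure cannot be avoided. Consider a seven-node butterfly network whose noisy channel has distinct rows, and any code of length $n$ whose gap to the min-cut and error probability are at most $\delta$, where $1/n\le\delta\le1/2$. Given $O(n\delta\log(1/\delta))$ bits of side information, the two codewords at the central adder are nearly uniform on cosets of one code that is linear over the prime field. For the binary symmetric channel and randomized relays, this order is optimal. Over any finite abelian group with aperiodic additive noise, the butterfly attains its min-cut exactly when group codes achieve the capacity of the channel. In particular, the min-cut formula fails over $\mathbb Z_4$. We also show that, for Gaussian networks of in-degree at most $K\ge2$, the supremum of the ratio of the cut-set bound to the capacity is exactly $K$. The Gaussian examples have one destination and fixed gains, but they are large and contain very weak links.

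## I. Introduction

Körner and Marton [1] found a distributed coding problem in which linear codes outperform the usual random binning. Nazer and Gastpar [2] carried this idea to networks of multiple-access channels (MACs), where a relay can decode the sum of two codewords without decoding either one. Such results compare a structured scheme with particular unstructured schemes. They leave open whether some other unstructured scheme does equally well.

Nam, Chung, and Lee [3] considered networks with orthogonal outgoing channels and interfering incoming signals. For finite-field adders followed by symmetric channels, they proved that linear codes achieve the multicast min-cut. For Gaussian networks, they used nested lattice codes to come within $\sum_v\log|\Delta(v)|$ bits of the cut-set bound, where $|\Delta(v)|$ is the in-degree of node $v$. We ask how far these results can be improved.

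Our main result is that linearity cannot be removed from the finite-field theorem. We use the butterfly network of [2], with any noisy channel whose rows are distinct. Every code approaching the min-cut must nearly decode the sum at the central relay. Up to $o(n)$ bits, it must also use a common code, linear over the prime field, for the two inputs of that relay. We know of no earlier converse that forces linearity on the codewords of a noisy network.

The expectation that optimal codes for such problems are nearly linear is usually attributed to Marton. Her conjecture on sets of small doubling was proved by Gowers, Green, Manners, and Tao [4], [5], and our proof uses their theorem. The remaining work is to derive small doubling from the network, and to handle codewords that are only approximately independent.

The argument applies to every finite abelian group, and so it also limits the achievable rates. For aperiodic additive noise, the butterfly attains its min-cut if and only if group codes achieve the capacity of the channel. Group codes can fall short even on symmetric channels [6], so the theorem of [3] does not extend from fields to rings.

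For Gaussian networks, we consider the multiplicative gap. Avestimehr, Diggavi, and Tse [7] bounded it by $2d(d+1)$ for general networks of maximum degree $d$. Niesen and Diggavi [8] obtained a factor of 14 for symmetric diamond networks of any size. The lower bounds of [9] and [10] concern additive gaps in networks with broadcast. In the model of [3] with in-degree at most $K$, time division achieves $1/K$ of the cut-set bound. We show that no scheme can guarantee a larger fraction.

Section II gives the model. Section III treats finite fields and groups, and Section IV treats Gaussian networks. Section V concludes, and the Appendix proves three lemmas.

## II. Relay networks with interference

### A. System model and notations

A network is a directed graph with a source $s$ and a set of destinations. Let $\Delta(v)$ be the set of in-neighbors of $v$. Each edge $(u,v)$ has its own input $X_{u,v}$. Node $v$ observes one output $Y_v$ of a memoryless channel with inputs $X_{u,v}$, $u\in\Delta(v)$. The channels at different nodes are independent.

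A *cut* is a set $S$ of nodes that contains $s$ and omits some destination. Its *boundary* $\bar S^c$ consists of the nodes outside $S$ that have an in-neighbor in $S$. The cut-set bound is

$$
\overline C=\sup_{p}\min_S I(X_S;Y_{S^c}\mid X_{S^c}),
$$

where $X_S$ collects the inputs sent by nodes of $S$. The supremum is over all joint input laws that meet the power constraints, if there are any.

### B. Coding for the relay network with interference

In a code of length $n$ and rate $R$, the source sends deterministic functions of a uniform message $M$ of $nR$ bits. Each relay sends functions of its past observations and of private randomness. We write $P_e$ for the probability that some destination decodes incorrectly, and $C_{\rm net}$ for the supremum of the rates achievable with $P_e\to0$.

Bold letters denote blocks of $n$ symbols. The networks that we construct are acyclic, so the noise at a node is independent of the entire blocks entering it. Information is in bits, except in Section IV and Appendix C, where it is in nats. The binary entropy function is $h_2$.

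## III. Linear finite-field networks with interference

Let $G$ be a finite abelian group with $|G|\ge2$. Let $W$ be a channel with input alphabet $G$, a finite output alphabet, and capacity $C$. We assume that its rows $W_x=W(\cdot\mid x)$ are **distinct**. Binary symmetric and erasure channels of positive capacity are examples.

The butterfly network $\mathcal B(G,W)$ is shown in Fig. 1. Each of $a_1,a_2,v,w$ observes the sum of its inputs through its own copy of $W$. Each destination observes, without noise, the sum of two inputs from $G\times G$.

```
          s
        /   \
      a1     a2
      | \   / |
      |   v   |
      |   |   |
      |   w   |
      | /   \ |
      d1     d2
```
*Fig. 1. The network $\mathcal B(G,W)$. All edges point downward.*

Write $C_u$ for the capacity of the channel at node $u$. The min-cut value $\min_S\sum_{u\in\bar S^c}C_u$ is an upper bound on $C_{\rm net}$, and it equals $2C$. Indeed, a destination on the boundary contributes $2\log|G|\ge2C$. If $d_1$ is outside $S$ but not on the boundary, then $a_1$ and one of $a_2,v,w$ are on the boundary. The case of $d_2$ is symmetric, and the cut $\{s\}$ has value $2C$.

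If $G$ is the additive group of $\mathbb F_q$ and $W$ is symmetric, then $C_{\rm net}=2C$ by [3, Theorem 4]. In that case the subgroups of $G^n$ are the codes that are linear over the prime field.

Let $\mathbf X_1,\mathbf X_2$ be the blocks sent to $v$ by $a_1,a_2$. Put $\mathbf X=\mathbf X_1+\mathbf X_2$, and let $\mathbf Y$ be the block received by $v$. Our main result is the following.

**Theorem 1.** *For $G$ and $W$ as above, there is a constant $c=c(G,W)$ with the following property. Let $1/n\le\delta\le1/2$ and $\epsilon=c\,\delta\log(1/\delta)$. Every code of length $n$ for $\mathcal B(G,W)$ with $R\ge2C-\delta$ and $P_e\le\delta$ satisfies:*

*a) $H(\mathbf X\mid\mathbf Y)\le n\epsilon$.*

*b) There is a function $J$ of $(\mathbf X_1,\mathbf X_2)$ with $H(J)\le n\epsilon$. Each value $j$ specifies a subgroup $\mathcal L_j$ of $G^n$, and two cosets of $\mathcal L_j$ that contain $\mathbf X_1$ and $\mathbf X_2$, respectively, whenever $J=j$.*

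*c) With $\lambda=\mathbb E\log|\mathcal L_J|$,*

$$
|\lambda-nC|\le n\epsilon,\qquad H(\mathbf X_1,\mathbf X_2\mid J)\ge2\lambda-n\epsilon .
$$

Part c) says that, on average, the subgroup has rate close to $C$ and the two codewords are nearly independent and uniform on their cosets. The theorem concerns the codewords at $v$. The maps from messages to codewords may be nonlinear, as they are in [3].

*Remark 1.* The order $\delta\log(1/\delta)$ is optimal for a binary symmetric channel with crossover probability in $(0,1/2)$. Let $a_1$ add private i.i.d. Bernoulli($\tau$) noise to the codeword it sends to $v$. The capacity seen by $v$ falls by $O(\tau)$, so the linear scheme still works with $\delta=O(\tau)$. The codeword can be decoded from $\mathbf X_1$, and hence $H(\mathbf X_1)\ge n(C+h_2(\tau)-O(\tau))$ for long codes. Parts b) and c) imply $H(\mathbf X_1)\le n(C+2\epsilon)$. Thus $2\epsilon\ge h_2(\tau)-O(\tau)$ is necessary.

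Theorem 1 rules out random codebooks of any rate below $\log|G|$, whatever the relays do.

**Corollary 1.** *For $G$ and $W$ as above, fix $0\le\rho<\log|G|$. Let $\mathcal C_n$ consist of $\lceil2^{n\rho}\rceil$ independent uniform words of $G^n$. There is $\delta_0>0$ such that the following holds with probability tending to one. For every $k\ge1$, no code of length $kn$ in which all $k$ segments of $\mathbf X_1$ lie in $\mathcal C_n$ has $R\ge2C-\delta_0$ and $P_e\le\delta_0$. All encoders and decoders may depend on $\mathcal C_n$.*

Now suppose that $W$ adds noise $Z$ with values in $G$. Its rows are distinct exactly when $Z$ is *aperiodic*, meaning that its law is invariant under no nonzero translation. Let $C_{\rm gr}$ be the supremum of the rates at which subgroups of $G^n$ achieve vanishing error probability over $W$.

**Theorem 2.** *For aperiodic additive noise, $\mathcal B(G,W)$ has capacity $2C$ if and only if $C_{\rm gr}=C$. In particular, its capacity is strictly below $2C$ when $G=\mathbb Z_4$, $Z\in\{0,2\}$, and $0<\Pr\{Z=2\}<1/2$.*

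*Remark 2.* Replace addition in $\mathbb Z_4$ by addition in $\mathbb F_4$, and let the noise take one fixed nonzero value with the same probability. Every cut keeps its value, and the capacity becomes $2C$. Thus the cut values do not determine the capacity, even when every channel is additive.

We prove these statements in the following subsections. Implied constants depend only on $G$ and $W$.

### A. Consequences of the tight cuts

Let $A_i$ consist of the block received by $a_i$ and its private randomness. Let $T$ be the block received by $w$, and put $\eta=(2C+2)\delta$. Destination $d_i$ learns about $M$ only through $(A_i,T)$. Fano's inequality therefore gives

$$
I(M;A_i,T)\ge(1-\delta)nR-1\ge n(2C-\eta). \tag{1}
$$

We have $I(M;A_i)\le nC$ and $I(M;A_1,A_2)\ge I(M;A_1,T)$. Also, $A_1$ and $A_2$ are independent given $M$. Hence

$$
I(\mathbf X_1;\mathbf X_2)\le I(A_1;A_2)=I(M;A_1)+I(M;A_2)-I(M;A_1,A_2)\le n\eta. \tag{2}
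$$

By (1) and the Markov chain $(M,A_1,A_2)\to\mathbf X\to\mathbf Y\to T$,

$$
n(C-\eta)\le I(M;T\mid A_i)\le I(\mathbf X;T\mid A_i)\le I(\mathbf X;T). \tag{3}
$$

Since $\mathbf X_1$ is a function of $A_1$, we have $I(\mathbf X;T\mid A_1)\le H(\mathbf X_2\mid\mathbf X_1)$. Using (3) and symmetry,

$$
H(\mathbf X_2\mid\mathbf X_1)\ge n(C-\eta),\qquad H(\mathbf X_1\mid\mathbf X_2)\ge n(C-\eta). \tag{4}
$$

Finally, $I(\mathbf X;\mathbf Y)$ and $I(\mathbf Y;T)$ are both at most $nC$. Subtracting $I(\mathbf X;T)$ from each and using (3), we obtain

$$
I(\mathbf X;\mathbf Y\mid T)+I(\mathbf Y;T\mid\mathbf X)\le2n\eta. \tag{5}
$$

### B. Decoding at the central relay

Inequality (5) says that $T$ keeps almost all of the information that $\mathbf Y$ has about the sum, and almost none about the noise. The next lemma shows that the sum must then be nearly decodable. It is a quantitative form of the double Markov property. A related tension underlies the relay channel converses of [9] and [11].

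**Lemma 1.** *Let $\mathbf Y$ be the output of $W^n$ with input $\mathbf X$, and let $\mathbf X\to\mathbf Y\to T$ with $T$ finite. Suppose that*

$$
I(\mathbf X;\mathbf Y\mid T)+I(\mathbf Y;T\mid\mathbf X)\le n\zeta .
$$

*Put $\kappa=\min_{x\ne x'}\|W_x-W_{x'}\|_1$ and $\tau=12\zeta/\kappa^2$. If $\tau\le1/2$, then*

$$
H(\mathbf X\mid\mathbf Y)\le n\bigl(h_2(\tau)+\tau\log|G|\bigr).
$$

*Proof:* See Appendix A.

Applying Lemma 1 to (5) proves part a) for small $\delta$. For the remaining $\delta$, it follows from $H(\mathbf X\mid\mathbf Y)\le n\log|G|$ by enlarging $c$. Consequently,

$$
H(\mathbf X_1+\mathbf X_2)\le nC+O\bigl(n\delta\log(1/\delta)\bigr). \tag{6}
$$

### C. Structure of the codewords

By (2), (4), and (6), the sum of two nearly independent codewords has little more entropy than either of them. This forces a common subgroup.

**Lemma 2.** *Let $G$ have exponent $m$, and let $\alpha\ge1$. Suppose that random variables $\mathbf X_1,\mathbf X_2$ in $G^n$ satisfy*

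$$
I(\mathbf X_1;\mathbf X_2)\le\alpha,\qquad H(\mathbf X_1+\mathbf X_2)\le h+\alpha,
$$

$$
H(\mathbf X_1\mid\mathbf X_2)\ge h-\alpha,\qquad H(\mathbf X_2\mid\mathbf X_1)\ge h-\alpha .
$$

*Then some function $J$ of $(\mathbf X_1,\mathbf X_2)$ specifies a subgroup $\mathcal L_J$ and the cosets of $\mathbf X_1$ and $\mathbf X_2$ modulo $\mathcal L_J$. With $\lambda=\mathbb E\log|\mathcal L_J|$, each of*

$$
H(J),\qquad|\lambda-h|,\qquad2\lambda-H(\mathbf X_1,\mathbf X_2\mid J)
$$

*is at most an absolute constant times $m^3\alpha$.*

*Proof:* See Appendix B.

Take $h=nC$ and $\alpha=\max\{n\eta,H(\mathbf X\mid\mathbf Y)\}$. Then $1\le\alpha=O(n\delta\log(1/\delta))$, and Lemma 2 gives parts b) and c). This proves Theorem 1. ∎

### D. Random codebooks

Put $\sigma=\rho/\log|G|<1$. Every subgroup of $G^n$ has a generating set of size at most $n\log|G|$, so there are $2^{O(n^2)}$ cosets of subgroups. The number of sampled words in a coset of $\mathcal L$ is binomial, with mean

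$$
\mu\le2|\mathcal L|\,2^{n\rho}|G|^{-n}\le2|\mathcal L|^{\sigma}.
$$

Such a variable is at least $t$ with probability at most $2^{-t}$ when $t\ge6\mu$. By the union bound, with probability tending to one, every coset of every $\mathcal L$ contains at most $c_1n^2|\mathcal L|^\sigma$ words of $\mathcal C_n$. Here $c_1$ depends only on $G$.

Now let $\mathcal L$ be a subgroup of $(G^n)^k$. Let $\mathcal L^{(b)}$ be the projection onto segment $b$ of those words of $\mathcal L$ that vanish on all earlier segments. Then $|\mathcal L|=\prod_b|\mathcal L^{(b)}|$. Within a coset of $\mathcal L$, the earlier segments confine segment $b$ to a coset of $\mathcal L^{(b)}$. Each coset of $\mathcal L$ therefore contains at most $(c_1n^2)^k|\mathcal L|^\sigma$ words of $\mathcal C_n^k$.

Apply Theorem 1 at length $kn$ with $\delta=\delta_0$. Since $H(\mathbf X_2\mid J)\le\lambda$, part c) and the count above give

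$$
\lambda-kn\epsilon\le H(\mathbf X_1\mid J)\le\sigma\lambda+O(k\log n).
$$

Hence $(1-\sigma)(C-\epsilon)\le\epsilon+o(1)$, uniformly in $k$. This is false if $\delta_0$ is small enough, which proves Corollary 1. ∎

### E. Adders over abelian groups

*Sufficiency.* Let $\mathcal L$ be a group code with small error probability. The source sends one word of $\mathcal L$ to each $a_i$. Node $a_i$ decodes its word and forwards it to $v$ and $d_i$. Node $v$ decodes the sum and forwards it through $w$. The two inputs of $d_i$ use different coordinates of $G\times G$, so $d_i$ recovers both words. Pipelining over many blocks gives $C_{\rm net}\ge2C_{\rm gr}$.

*Necessity.* Suppose that $C_{\rm net}=2C$. Fix a small $\delta$, and apply Theorem 1 to a long code. Let $U_j$ be uniform on $\mathcal L_j$, and let $\mathbf Z$ be an independent noise block. Put $I_j=I(U_j;U_j+\mathbf Z)$.

Given $J=j$, the sum $\mathbf X$ lies in a coset of $\mathcal L_j$. Adding an independent $U_j$ makes it uniform on that coset and cannot decrease the output entropy. Thus $I(\mathbf X;\mathbf Y\mid J=j)\le I_j$, and (3) gives

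$$
\mathbb E I_J\ge I(\mathbf X;\mathbf Y)-H(J)\ge nC-O(n\epsilon).
$$

The quantities $nC-I_J$ and $\log|\mathcal L_J|-I_J$ are nonnegative, and their sum has mean $O(n\epsilon)$. So one subgroup $\mathcal L$, with uniform word $U$, satisfies

$$
\log|\mathcal L|\ge n(C-\epsilon'),\qquad H(U\mid U+\mathbf Z)\le n\epsilon',\qquad\epsilon'=O(\epsilon).
$$

It remains to obtain a vanishing error probability. Transmit a uniform word of $\mathcal L^k$ and let $k\to\infty$. By typicality, the receiver can form a list of at most $2^{k(n\epsilon'+1)}$ words that contains the transmitted word with probability tending to one.

Choose $t=\lceil k(n\epsilon'+2)\rceil$ independent uniform homomorphisms from $\mathcal L^k$ to $\mathbb Z_m$, where $m$ is the exponent of $G$. Two distinct words agree under all of them with probability at most $2^{-t}$. Hence, for some choice, the word can be recovered from the channel output and the $t$ values with vanishing error probability.

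Because the noise is additive, all cosets of the common kernel have the same maximum-likelihood error probability. The kernel is therefore a reliable group code. Its index is at most $m^t$, so

$$
C_{\rm gr}\ge C-\epsilon'-(\epsilon'+3/n)\log m .
$$

Since $1/n\le\delta$, letting $\delta\to0$ gives $C_{\rm gr}=C$.

*The example.* Put $\tau=\Pr\{Z=2\}$, so that $C=2-h_2(\tau)$. We use the subgroup obstruction of [6]. For a subgroup $\mathcal L$ of $\mathbb Z_4^n$, let $\mathcal L'=\mathcal L\cap\{0,2\}^n$. Doubling maps $\mathcal L$ into $\mathcal L'$ with kernel $\mathcal L'$, so $|\mathcal L|\le|\mathcal L'|^2$.

If $\mathcal L$ is reliable, then so is $\mathcal L'$, since revealing the coset can only help the decoder. But $\mathcal L'$ is a binary code on a binary symmetric channel. Therefore $C_{\rm gr}\le2-2h_2(\tau)<C$. This proves Theorem 2. ∎

## IV. Gaussian relay networks with interference

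Node $v$ now observes

$$
Y_v=\sum_{u\in\Delta(v)}X_{u,v}+Z_v,
$$

where the noises are independent standard Gaussian variables. Edge $(u,v)$ has average power constraint $P_{u,v}$. Put $\psi(x)=\frac12\ln(1+x)$.

**Theorem 3.** *Let $K\ge2$.*

*a) Every such network with in-degrees at most $K$ has $C_{\rm net}\ge\overline C/K$.*

*b) For every $\epsilon>0$, there is such a network, acyclic and with one destination, for which $\overline C\ge1$ and $C_{\rm net}\le(1+\epsilon)/K$.*

*Remark 3.* Part a) is the standard time-division argument, as in [7]. The new statement is b). It concerns the true cut-set bound, and hence also the relaxed bound of [3]. It is consistent with the additive gap of [3] because the networks are large.

### A. Achievable multicast rate

Give each incoming edge of a node its own fraction $1/K$ of the time, with power $KP_{u,v}$. Edge $(u,v)$ then has capacity $\psi(KP_{u,v})/K$, and network coding achieves the min-cut of these capacities [12].

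By [3, Section III-A], a cut $S$ bounds $\overline C$ by a sum with one term for each $v\in\bar S^c$. That term satisfies

$$
\psi\Bigl(\Bigl(\sum_{u}\sqrt{P_{u,v}}\Bigr)^2\Bigr)\le\psi\Bigl(K\sum_uP_{u,v}\Bigr)\le\sum_u\psi(KP_{u,v}),
$$

where $u$ ranges over $\Delta(v)\cap S$. Part a) follows.

### B. Construction of the network

We build a network in which beamforming costs a small amount of rate, and then substitute it into itself. Amplifying a gap by substitution is a familiar device in network coding [13].

Fix an integer $k$ and put $\theta=(1-1/K)^k$. Take $k$ large enough that $(k+1)\theta<1$.

Each edge is designated *strong* or *weak*. Strong edges have power $e^2-1$, and hence capacity 1. A node *collects* a set of nodes if it is the root of a binary tree of strong edges, directed toward the root, with that set as its leaves. The internal nodes of the tree are new.

For $0<r\le1$, let $\mathcal N_0(r)$ be one weak edge of capacity $r$. Define $\mathcal N_{\ell+1}(r)$ as follows.

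1. For each $a\in\{1,\dots,K\}^k$, take a copy of $\mathcal N_\ell(r')$, where $r'=r/((1-\theta)K^k)\le r$. The copies share only their source. Let $b_a$ be the destination of copy $a$.
2. For $1\le j\le k$ and $1\le i\le K$, add a node $u_{j,i}$ that collects $\{b_a:a_j=i\}$.
3. For each $j$, add a node $v_j$ with weak edges from $u_{j,1},\dots,u_{j,K}$. Each has power $P$, where $\psi(K^2P)=r/k$.
4. Add a destination $d$ that collects $v_1,\dots,v_k$.

All in-degrees are at most $K$. The edges entering any one node are all strong or all weak.

### C. Cut-set bound

Use independent Gaussian inputs at full power on the strong edges. At each node with weak incoming edges, let all inputs be the same Gaussian variable at full power. Take these variables independent of each other and of the strong inputs. The value of a cut is then a sum of terms, one for each receiver outside the cut.

If a strong edge leaves $S$, the value is at least $1\ge r$. Otherwise call $S$ *closed*. We show by induction that every closed cut of $\mathcal N_\ell(r)$ has value at least $r$. This is clear for $\ell=0$.

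A closed cut of $\mathcal N_{\ell+1}(r)$ omits $d$, and so it omits every $v_j$. Suppose that for exactly $t$ indices $j$ it also omits some $u_{j,i}$. Each of the other $k-t$ receivers $v_j$ contributes $r/k$.

Choose one omitted node $u_{j,i}$ for each of the $t$ indices. All nodes $b_a$ collected by the chosen nodes are omitted, and there are $(1-\theta^{t/k})K^k$ of them. By induction, each corresponding copy contributes at least $r'$. The value of the cut is therefore at least

$$
r\Bigl(1-\frac tk+\frac{1-\theta^{t/k}}{1-\theta}\Bigr)\ge r,
$$

because $1-\theta^x\ge x(1-\theta)$ for $0\le x\le1$. Thus $\mathcal N_\ell(1)$ has $\overline C\ge1$.

### D. Upper bound

Inputs fed by nearly saturated links must be nearly independent. This observation was used for the diamond channel in [14], and for larger networks in [10]. We need the following bound on the gain from dependence.

**Lemma 3.** *Let $\mathbf X_1,\dots,\mathbf X_K$ be random vectors in $\mathbb R^n$ with finite second moments. Let $\mathbf X$ be their sum, and let $\mathbf Y=\mathbf X+\mathbf Z$ with independent standard Gaussian noise. Then*

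$$
I(\mathbf X;\mathbf Y)\le\frac12\sum_i\mathbb E\|\mathbf X_i\|^2+\sum_iI(\mathbf X_i;\mathbf X_1,\dots,\mathbf X_{i-1}).
$$

*Proof:* See Appendix C.

Define $\rho_0=1$ and

$$
\rho_{\ell+1}=\frac1{k+1}\Bigl(\frac{k\rho_\ell}{1-\theta}+\frac{e^{2/k}}K\Bigr).
$$

We claim that all encoders for $\mathcal N_\ell(r)$ that meet the power constraints in expectation satisfy

$$
I(M;\mathbf Y_d)\le n\rho_\ell r. \tag{7}
$$

For $\ell=0$, this is the point-to-point bound.

Consider $\mathcal N_{\ell+1}(r)$, and write $I(M;\mathbf Y_d)=nR'$. Let $A_a$ be the block received by $b_a$, and let $A=(A_a)_a$. The $A_a$ are independent given $M$. By induction and data processing,

$$
\sum_aI(M;A_a)\le nx,\qquad I(M;A)\ge nR',\qquad\text{where }x=\frac{\rho_\ell r}{1-\theta}.
$$

Fix $j$, and put $B_i=(A_a:a_j=i)$. The $B_i$ partition $A$. Conditional independence gives

$$
\sum_iI(B_i;B_1,\dots,B_{i-1})=\sum_iI(M;B_i)-I(M;A)\le n(x-R').
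$$

The inputs to $v_j$ are generated from the respective $B_i$ with independent noise and randomness. By data processing, the same bound holds for these inputs. Lemma 3 then bounds the information between the inputs and the output of $v_j$ by $n(KP/2+x-R')$.

All information about $M$ reaches $d$ through these $k$ independent channels. Hence

$$
R'\le k\,(KP/2+x-R').
$$

Moreover, $kKP/2=k(e^{2r/k}-1)/(2K)\le re^{2/k}/K$. Solving for $R'$ gives $R'\le\rho_{\ell+1}r$, which proves (7).

By Fano's inequality, $\mathcal N_\ell(1)$ has $C_{\rm net}\le\rho_\ell$. Since $(k+1)\theta<1$, the recursion is a contraction, and

$$
\lim_{\ell\to\infty}\rho_\ell=\frac{e^{2/k}}K\cdot\frac{1-\theta}{1-(k+1)\theta}.
$$

The right side tends to $1/K$ as $k\to\infty$. Choosing first $k$ and then $\ell$ large proves Theorem 3. ∎

## V. Conclusion

We gave three limits on the results of [3]. In the butterfly network with a channel having distinct rows, every code approaching the min-cut is nearly a group code at the central adder. The min-cut formula can fail when the field is replaced by $\mathbb Z_4$. In Gaussian networks of in-degree at most $K$, no scheme guarantees a larger fraction of the cut-set bound than time division does.

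We have not proved a Gaussian analogue of Theorem 1, which would say that nearly optimal codes are close to lattice codes. We also have not determined the capacity of the $\mathbb Z_4$ example, or the smallest networks for which Theorem 3 b) holds.

## Appendix

### A. Proof of Lemma 1

In this proof, $X_t$ and $Y_t$ are the symbols at time $t$. Put $V_t=(T,X^{t-1},Y^{t-1})$. By the chain rule,

$$
\sum_tI(X_t;Y_t\mid V_t)\le\sum_tI(\mathbf X;Y_t\mid T,Y^{t-1})=I(\mathbf X;\mathbf Y\mid T).
$$

Given $X_t$, the output $Y_t$ is independent of $(\mathbf X,Y^{t-1})$. Therefore

$$
\sum_tI(V_t;Y_t\mid X_t)\le\sum_tI(T;Y_t\mid\mathbf X,Y^{t-1})=I(T;\mathbf Y\mid\mathbf X).
$$

Let $p_t$ be the conditional law of $Y_t$ given $(X_t,V_t)$, and $r_t$ its conditional law given $V_t$. The summands on the two left sides are $\mathbb ED(p_t\|r_t)$ and $\mathbb ED(p_t\|W_{X_t})$. Pinsker's inequality and the triangle inequality give

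$$
\frac1n\sum_t\mathbb E\|W_{X_t}-r_t\|_1^2\le(4\ln2)\zeta\le3\zeta .
$$

Estimate $X_t$ from $V_t$ by choosing the row of $W$ nearest to $r_t$. The estimate is correct whenever $\|W_{X_t}-r_t\|_1<\kappa/2$. By Markov's inequality, the error probability averaged over $t$ is at most $\tau$. Fano's inequality and concavity now give

$$
H(\mathbf X\mid\mathbf Y)=H(\mathbf X\mid\mathbf Y,T)\le\sum_tH(X_t\mid V_t)\le n\bigl(h_2(\tau)+\tau\log|G|\bigr). \qquad∎
$$

### B. Proof of Lemma 2

The entropic Ruzsa distance is

$$
d[A;B]=H(A'-B')-\tfrac12H(A)-\tfrac12H(B),
$$

where $A',B'$ are independent copies of $A,B$. Write $U_{\mathcal L}$ for a uniform element of a subgroup $\mathcal L$. We use two known results.

- **Marton's conjecture** [5, Theorem 1.3]. There is an absolute constant $c_0\geq 1$ with the following property. For random variables $A,B$ in a finite abelian group of exponent $m$, some subgroup $\mathcal L$ satisfies $d[A;U_{\mathcal L}]\le c_0m^3d[A;B]$.
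- **Strong functional representation** [15, Theorem 1]. For finite random variables $A,Q$, there are a variable $\xi$ independent of $A$ and a function $g$ such that $(A,g(A,\xi))$ has the law of $(A,Q)$ and
$$H(g(A,\xi)\mid\xi)\le I(A;Q)+\log(I(A;Q)+1)+4 .$$

Put $\mathbf X=\mathbf X_1+\mathbf X_2$. We have $H(\mathbf X_1\mid\mathbf X_2)\le H(\mathbf X)$, and likewise with the indices exchanged. Also, $I(\mathbf X_1;\mathbf X)=H(\mathbf X)-H(\mathbf X_2\mid\mathbf X_1)$. The hypotheses thus give

$$
h-\alpha\le H(\mathbf X_i)\le h+2\alpha,\qquad H(\mathbf X_1,\mathbf X_2)\ge2h-2\alpha,\qquad I(\mathbf X_1;\mathbf X)\le2\alpha. \tag{8}
$$

*Step 1: Conditioning on the sum.* This step is the entropic Balog–Szemerédi–Gowers argument of [16] and [4].

Let $(\mathbf X_1',\mathbf X_2')$ be a conditionally independent copy of $(\mathbf X_1,\mathbf X_2)$ given $\mathbf X$. Put $F=\mathbf X_1-\mathbf X_2'=\mathbf X_1'-\mathbf X_2$. Submodularity gives

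$$
H(F)+H(F,\mathbf X_1,\mathbf X_2)\le H(F,\mathbf X_1)+H(F,\mathbf X_2).
$$

The second term on the left equals $2H(\mathbf X_1,\mathbf X_2)-H(\mathbf X)$. Each term on the right is at most $H(\mathbf X_1)+H(\mathbf X_2)$. Thus $H(F)\le H(\mathbf X)+2\alpha$.

The distance between the conditional laws of $\mathbf X_1$ and $\mathbf X_2$ given $\mathbf X=z$, averaged over $z$, is therefore

$$
H(F\mid\mathbf X)-H(\mathbf X_1\mid\mathbf X)\le2H(\mathbf X)+2\alpha-H(\mathbf X_1,\mathbf X_2)\le6\alpha .
$$

*Step 2: A subgroup for each value of the sum.* Apply [5] for each $z$. We obtain subgroups $\mathcal L_z$ such that the average of $d[(\mathbf X_1\mid\mathbf X=z);U_{\mathcal L_z}]$ is at most $\beta=6c_0m^3\alpha$.

If $\pi$ is the quotient map modulo a subgroup $\mathcal L$, then

$$
d[A;U_{\mathcal L}]=H(\pi A)+\tfrac12\bigl(\log|\mathcal L|-H(A)\bigr),\qquad H(A)\le H(\pi A)+\log|\mathcal L| .
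$$

So $H(\pi A)$ and $\log|\mathcal L|-H(A)$ are both at most $2d[A;U_{\mathcal L}]$. Writing $\pi_z$ for the quotient map modulo $\mathcal L_z$, we get

$$
H(\pi_{\mathbf X}\mathbf X_1\mid\mathbf X)\le2\beta,\qquad\mathbb E\log|\mathcal L_{\mathbf X}|\le h+2\alpha+2\beta. \tag{9}
$$

*Step 3: A short description of the subgroup.* The sum $\mathbf X$ has too much entropy to serve as $J$, so we replace it by a copy generated from $\mathbf X_1$ alone.

By [15] and (8), there is $Q=g(\mathbf X_1,\xi)$ such that $(\mathbf X_1,Q)$ has the law of $(\mathbf X_1,\mathbf X)$ and $H(Q\mid\xi)\le8\alpha$. Take $\xi$ independent of $(\mathbf X_1,\mathbf X_2)$. Then (9) holds with $Q$ in place of $\mathbf X$.

The variables $Q$ and $\mathbf X$ are independent given $\mathbf X_1$. Hence $I(\mathbf X_1;\mathbf X,Q)\le4\alpha$, and

$$
I(\mathbf X_2;\mathbf X\mid Q)\le H(\mathbf X_2)-H(\mathbf X_2\mid\mathbf X,Q)=H(\mathbf X_2)-H(\mathbf X_1\mid\mathbf X,Q)\le7\alpha .
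$$

Since $\pi_Q\mathbf X_2=\pi_Q\mathbf X-\pi_Q\mathbf X_1$, the same subgroup also serves for the second codeword:

$$
H(\pi_Q\mathbf X_2\mid Q)\le H(\pi_Q\mathbf X_1\mid Q)+I(\mathbf X_2;\mathbf X\mid Q)\le2\beta+7\alpha .
$$

*Step 4: Fixing the randomness.* Put $J=(Q,\pi_Q\mathbf X_1,\pi_Q\mathbf X_2)$ and $\mathcal L_J=\mathcal L_Q$. Let $\Gamma=17\alpha+6\beta$. Adding the bounds above gives

$$
H(J\mid\xi)+\mathbb E\log|\mathcal L_J|\le h+\Gamma .
$$

Fix a value of $\xi$ for which the corresponding sum is at most $h+\Gamma$. Now $J$ is a function of $(\mathbf X_1,\mathbf X_2)$, and

$$
H(J)+\lambda\le h+\Gamma,\qquad H(J)+2\lambda\ge H(\mathbf X_1,\mathbf X_2)\ge2h-2\alpha .
$$

These two inequalities imply $H(J)\le2\Gamma+2\alpha$ and $|\lambda-h|\le\Gamma+2\alpha$. Finally,

$$
2\lambda-H(\mathbf X_1,\mathbf X_2\mid J)=2\lambda+H(J)-H(\mathbf X_1,\mathbf X_2)\le2\Gamma+2\alpha . \qquad∎
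$$

### C. Proof of Lemma 3

For $0\le\gamma\le1$, put $\mathbf Y_\gamma=\sqrt\gamma\,\mathbf X+\mathbf Z$. Define

$$
\hat{\mathbf X}=\mathbb E[\mathbf X\mid\mathbf Y_\gamma],\qquad\hat{\mathbf X}^{(i)}=\mathbb E[\mathbf X\mid\mathbf Y_\gamma,\mathbf X_i],
$$

and let $f(\gamma)$ and $f_i(\gamma)$ be their mean squared errors.

For any input with finite second moment, mutual information over this channel is half the integral of the minimum mean squared error [17, Theorem 2]. Applying this identity with and without conditioning on $\mathbf X_i$ gives

$$
I(\mathbf X;\mathbf Y)=\frac12\int_0^1f\,d\gamma,\qquad I(\mathbf X_i;\mathbf Y)=\frac12\int_0^1(f-f_i)\,d\gamma .
$$

By orthogonality, $\mathbb E\|\hat{\mathbf X}^{(i)}-\hat{\mathbf X}\|^2=f-f_i$, and

$$
f=\sum_i\mathbb E\langle\mathbf X_i,\mathbf X-\hat{\mathbf X}\rangle=\sum_i\mathbb E\langle\mathbf X_i,\hat{\mathbf X}^{(i)}-\hat{\mathbf X}\rangle\le\frac12\sum_i\bigl(\mathbb E\|\mathbf X_i\|^2+f-f_i\bigr).
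$$

Integrating over $\gamma$, we obtain

$$
2I(\mathbf X;\mathbf Y)\le\frac12\sum_i\mathbb E\|\mathbf X_i\|^2+\sum_iI(\mathbf X_i;\mathbf Y).
$$

By the chain rule, the last sum is at most

$$
I(\mathbf X;\mathbf Y)+\sum_iI(\mathbf X_i;\mathbf X_1,\dots,\mathbf X_{i-1}).
$$

Subtracting the finite quantity $I(\mathbf X;\mathbf Y)$ proves the lemma. ∎
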